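\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Accelerated mirror descent on a finite time interval: stationarity at the optimal rate in the non-Euclidean case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
After $N$ steps, the accelerated mirror descent algorithm of Dobson, Sanz-Serna and Zygalakis bounds the error in the objective $f$ by $\mathcal O(1/N^2)$ times a Bregman divergence. We embed this algorithm and its differential equation in a one-parameter family. A suitable member satisfies a bound of the same form for $\inner{\nabla f(x_N),x_N-u}$, which dominates $f(x_N)-f(u)$, at every feasible $u$. The result covers every norm, closed convex set and Lipschitz mirror map, and has no logarithmic factor. The constant is $\pi^2$, and we prove that no method with fixed coefficients can asymptotically bring it below $\pi^2/2$. The same Lyapunov function handles the addition of a monotone operator to the gradient.
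\end{abstract}

\noindent\textbf{Keywords:} Lyapunov function, mirror map, accelerated methods, Frank--Wolfe gap, variational inequality

\section{Introduction}

Many computational tasks take the form
\begin{equation}\label{eq:min}
\min_{x\in\X}f(x),
\end{equation}
where $\X\subseteq\R^d$ is a nonempty closed convex set and $f$ is a convex function with $L_f$-Lipschitz gradient. When $d$ is large, the usual tools are Nesterov's method \cite{N83} and its non-Euclidean relatives \cite{N05,AT06,T08}, which adapt to $\X$ through a mirror map $\chi$.

These methods are closely tied to ordinary differential equations (ODEs) \cite{SBC16,KBB15}. Dobson, Sanz-Serna and Zygalakis \cite{DSZ} discretized the ODE of \cite{KBB15} to obtain an accelerated mirror descent algorithm (AMD). If $\chi$ is $L_\chi$-Lipschitz and the learning rate satisfies $h\le1/(L_fL_\chi)$, their main result \cite[Theorems 2 and 5]{DSZ} gives, with the best admissible coefficients,
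\begin{equation}\label{eq:old}
f(x_N)-f(x^\star)\le\frac{4}{(N+1)^2h}\,D_\phi(x^\star,x_0).
\end{equation}
Here $x^\star$ is a minimizer and $D_\phi$ is the Bregman divergence associated with $\chi$.

The minimizers of \eqref{eq:min} are characterized by $\inner{\nabla f(x),x-u}\le0$ for all $u\in\X$. By convexity, $\inner{\nabla f(x),x-u}\ge f(x)-f(u)$, so satisfying this condition approximately is more demanding than making the objective small. The largest violation over $u$ is known as the Frank--Wolfe gap or the strong gap. For AMD it can be of order $1/N$ (Example~\ref{ex:amd}). Accuracy certificates built from averages of past gradients \cite{N05,BL26} do decay at the accelerated rate, but they do not describe the gradient at the output.

In the Euclidean case, stationarity at the optimal rate is obtained by appending a second algorithm to Nesterov's \cite{KF21,LPR21} or by accumulating regularizations \cite{LOZ23}. For unconstrained problems there is also a recent single-loop method \cite{KRD26}. In other norms, Kim et al.\ \cite{KPODR} make $\norm{\nabla f}_\star$ small at the optimal rate by means of mirror duality, and \cite{PSMZP,YY26} treat H\"older gradients and unknown parameters in $\ell^p$ spaces. These non-Euclidean results concern the equation $\nabla f=0$, and \cite{KPODR} leaves constraints for future work. For a general mirror map with constraints, the best approach we know is to regularize and solve to high accuracy \cite{N12,DG21}, which multiplies the number of steps by a logarithm.

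In this paper we modify AMD so that, with $N$ gradient evaluations and no new hypotheses,
\begin{equation}\label{eq:new}
\inner{\nabla f(x_N),x_N-u}\le\frac{\pi^2}{(N+1)^2h}\,D_\phi(u,x_0)\qquad\text{for all }u\in\X.
\end{equation}
Each $u$ is charged only its own divergence. Thus \eqref{eq:new} says more than a bound on the Frank--Wolfe gap, and it remains meaningful if $\X$ is unbounded or there is no minimizer. It implies the rate in \eqref{eq:old} and, in $\ell^p$, the gradient norm rates of \cite{KPODR}. The constant is larger than in \eqref{eq:old}, so nothing is gained if only function values matter. Some increase is unavoidable: methods with fixed coefficients need a constant that is asymptotically at least $\pi^2/2>4$. We also extend \eqref{eq:new} to monotone variational inequalities.

Section~\ref{sec:euclid} motivates \eqref{eq:new} in the Euclidean setting and Section~\ref{sec:mirror} collects the facts about mirror maps that we use. The main results are in Section~\ref{sec:main} and are specialized to two geometries in Section~\ref{sec:examples}. An appendix contains an estimate for the coefficients of the algorithm.

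\section{ODEs and stationarity in the Euclidean setting}\label{sec:euclid}

Throughout this section $\X=\R^d$, the norm is Euclidean and $D_\phi(u,x)=\frac12\norm{u-x}^2$.

\subsection{Gradient flow and the implicit Euler rule}

An implicit Euler step of length $1/\mu$ for $\dot x=-\nabla f(x)$ produces a point with $\nabla f(x)=\mu(x_0-x)$. This point satisfies
\begin{equation}\label{eq:euclid}
\inner{\nabla f(x),x-u}\le\frac\mu2\norm{u-x_0}^2\qquad\text{for all }u\in\R^d.
\end{equation}
For any $x$, optimization over $u$ shows that \eqref{eq:euclid} is equivalent to
\begin{equation}\label{eq:euclid2}
\inner{\nabla f(x),x-x_0}+\frac1{2\mu}\norm{\nabla f(x)}^2\le0 .
\end{equation}
Conditions of this kind are used to accept inexact implicit steps in \cite{SS99,Nem04}. In these terms, \eqref{eq:new} says that $N$ explicit steps can stand in for an implicit step of length $(N+1)^2h/\pi^2$.

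\subsection{Acceleration}

Nesterov's method does not have this property, because its momentum may carry it past the minimizer.

\begin{example}\label{ex:amd}
Let $d=1$, $h=1$, $x_0=y_0=0$ and
\[
x_{k+1}=y_k-f'(y_k),\qquad y_{k+1}=x_{k+1}+\frac{k}{k+3}(x_{k+1}-x_k).
\]
This is AMD, recalled in \eqref{eq:amd} below, with $\gamma_k=(k+2)/2$. For $N\ge7$ take
\[
f(x)=-\epsilon x+\tfrac14\max\{x-1,0\}^2,\qquad \epsilon=\frac8{(N-2)(N+5)},
\]
so that $f'$ is $1$-Lipschitz and $x^\star=1+2\epsilon$. As long as the earlier gradients equal $-\epsilon$, induction gives $y_k=\epsilon k(k+7)/8$. Hence $y_{N-2}=1$, $y_{N-1}=1+\epsilon(N+2)/4$ and $x_N=1+\epsilon(N+10)/8$. It follows that
\[
f'(x_N)(x_N-x_0)\ge f'(x_N)=\frac{N-6}{2(N-2)(N+5)}\sim\frac1{2N}.
\]
In particular \eqref{eq:euclid} fails at $u=x_0$ for every $\mu$.
\end{example}

\section{Non-Euclidean optimization}\label{sec:mirror}

From now on $\bbE$ is $\R^d$ with any norm $\norm\cdot$. Its dual is $(\bbE^\star,\norm\cdot_\star)$ and $\inner{\cdot,\cdot}$ is the duality pairing.

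\subsection{Mirror maps and divergences}

The following two hypotheses, both made in \cite{DSZ}, are in force in the rest of the paper.

\begin{assumption}\label{as:chi}
The function $\psi^\star:\bbE^\star\to\R$ is convex and differentiable. Its gradient $\chi=\nabla\psi^\star$ maps into $\X$ and satisfies $\norm{\chi(\xi)-\chi(\zeta)}\le L_\chi\norm{\xi-\zeta}_\star$.
\end{assumption}

\begin{assumption}\label{as:f}
The function $f$ is convex on $\X$ and continuously differentiable near $\X$, and $\norm{\nabla f(x)-\nabla f(y)}_\star\le L_f\norm{x-y}$ for $x,y\in\X$.
\end{assumption}

The Bregman divergence $D_F(a,b)$ is $F(a)$ minus the linearization of $F$ at $b$, evaluated at $a$. We set $\psi(u)=\sup_\zeta\{\inner{\zeta,u}-\psi^\star(\zeta)\}$ and state our bounds in terms of the Fenchel coupling \cite{MS16}
\[
\D(u,\zeta)=\psi(u)+\psi^\star(\zeta)-\inner{\zeta,u}\in[0,\infty].
\]
By Part 3 of the next lemma, such bounds imply bounds in terms of either of the divergences in \cite[Theorems 2 and 5]{DSZ}.

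\begin{lemma}\label{lem:mirror}
Under Assumption~\ref{as:chi} the following hold.
\begin{enumerate}
\item For $\xi,\zeta,\eta\in\bbE^\star$,
\begin{equation}\label{eq:three}
\psi^\star(\xi)-\psi^\star(\zeta)\le\inner{\xi-\zeta,\chi(\eta)}+\frac{L_\chi}2\norm{\xi-\eta}_\star^2-\frac1{2L_\chi}\norm{\chi(\eta)-\chi(\zeta)}^2.
\end{equation}
\item Let $\mu>0$, $x\in\X$ and $g,\zeta_0\in\bbE^\star$ satisfy
\begin{equation}\label{eq:cert}
\psi^\star(\zeta_0-g/\mu)-\psi^\star(\zeta_0)+\inner{g,x}/\mu\le0.
\end{equation}
Then $\inner{g,x-u}\le\mu\,\D(u,\zeta_0)$ for all $u\in\X$.
\item If $u=\chi(\zeta^\star)$, then $\D(u,\zeta)=D_{\psi^\star}(\zeta,\zeta^\star)$. Suppose instead that $\psi^\star$ is the conjugate of $\phi+\delta_\X$, where $\delta_\X$ is the indicator function and $\phi$ is convex and finite on $\X$. If $z=\chi(\zeta)$ lies in the relative interior of $\X$ and $\phi$ is differentiable at $z$, then $\D(u,\zeta)\le D_\phi(u,z)$ for all $u\in\X$.
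\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Part 1.} The left side equals $\inner{\xi-\zeta,\chi(\eta)}+D_{\psi^\star}(\xi,\eta)-D_{\psi^\star}(\zeta,\eta)$. Now apply the standard bounds \cite[Theorem 5.8]{B17}
\[
\frac1{2L_\chi}\norm{\chi(a)-\chi(b)}^2\le D_{\psi^\star}(a,b)\le\frac{L_\chi}2\norm{a-b}_\star^2.
\]

\emph{Part 2.} Insert $\psi^\star(\zeta_0-g/\mu)\ge\inner{\zeta_0-g/\mu,u}-\psi(u)$ in \eqref{eq:cert}.

\emph{Part 3.} For every $\eta$ we have $\psi(\chi(\eta))=\inner{\eta,\chi(\eta)}-\psi^\star(\eta)$, which gives the first claim. For the second, $\psi$ is the closure of $\phi+\delta_\X$, so $\psi\le\phi$ on $\X$ with equality in the relative interior. Therefore $z$ maximizes $\inner{\zeta,\cdot}-\phi$ over $\X$. As $z$ is relatively interior, $\inner{\zeta-\nabla\phi(z),u-z}=0$, and
$\D(u,\zeta)=\psi(u)-\phi(z)-\inner{\zeta,u-z}\le D_\phi(u,z)$.
\end{proof}

Condition \eqref{eq:cert} is the non-Euclidean form of \eqref{eq:euclid2}.

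\subsection{Accelerated mirror descent}

The ODE of \cite{KBB15}, at the critical value of its parameter, is
\begin{equation}\label{eq:kbb}
\dot\zeta=-\frac t2\nabla f(x),\qquad \dot x=\frac2t\big(\chi(\zeta)-x\big).
\end{equation}
With the notation $z_k=\chi(\zeta_k)$, which we use throughout, the discretization in \cite{DSZ} reads
\begin{equation}\label{eq:amd}
y_k=x_k+\frac{z_k-x_k}{\gamma_k},\qquad \zeta_{k+1}=\zeta_k-\gamma_kh\nabla f(y_k),\qquad x_{k+1}=y_k+\frac{z_{k+1}-z_k}{\gamma_k}.
\end{equation}
The largest admissible coefficients are given by $\gamma_0=1$ and $\gamma_k^2-\gamma_k=\gamma_{k-1}^2$. They yield $f(x_k)-f(x^\star)\le D_\phi(x^\star,z_0)/(\gamma_{k-1}^2h)$ and hence \eqref{eq:old} with $x_0=z_0$.

\section{Anchored accelerated ODEs and numerical schemes}\label{sec:main}

\subsection{A primal/dual ODE on a finite interval}

Given $T>0$, set
\[
\mu=\frac{\pi^2}{T^2},\qquad \gamma(t)=\frac1{\sqrt\mu}\tan\frac{\sqrt\mu\,t}2,\qquad A(t)=\gamma(t)^2,
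\]
so that $\dot A=\gamma(1+\mu A)$. For $0<t<T$ consider
\begin{equation}\label{eq:ode}
\dot\zeta=-\gamma(t)\big(\nabla f(x)+\mu(\zeta-\zeta_0)\big),\qquad \dot x=\frac1{\gamma(t)}\big(\chi(\zeta)-x\big),
\end{equation}
with $\zeta(0)=\zeta_0$ and $x(0)=\chi(\zeta_0)$. The new term anchors the dual variable to its initial value, and the coefficient $\gamma$ blows up at $T$. In the limit $\mu\to0$ the system becomes \eqref{eq:kbb}.

For $v\in\X$ define
\begin{equation}\label{eq:V}
\begin{split}
V(A,x,\zeta;v)={}&A\big(f(x)-f(v)+\mu\inner{\zeta-\zeta_0,x-v}\big)\\
&+\psi^\star(\zeta)-\psi^\star(\zeta_0)-\inner{\zeta-\zeta_0,v}.
\end{split}
\end{equation}
When $\mu=0$ and $v=x^\star$, this is the Lyapunov function of \cite{KBB15,DSZ} up to an additive constant. We shall instead take $v$ to be the \emph{endpoint of the trajectory}.

\begin{theorem}\label{th:ode}
The system \eqref{eq:ode} has a unique solution that is continuous on $[0,T)$ with $x(t)\in\X$, and this solution extends continuously to $T$. For every $v\in\X$, the function \eqref{eq:V} is nonincreasing along it. Moreover,
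\[
\inner{\nabla f(x(T)),x(T)-u}\le\frac{\pi^2}{T^2}\,\D(u,\zeta_0)\qquad\text{for all }u\in\X.
\]
\end{theorem}

\begin{proof}
Put $\xi=\zeta-\zeta_0$ and $c(t)=\sin^2(\sqrt\mu\,t/2)$. Since $\dot c/c=1/\gamma$, the initial value problem is equivalent to
\begin{equation}\label{eq:integral}
x(t)=\frac1{c(t)}\int_0^t\chi(\zeta)\,dc,\qquad \xi(t)=-\frac1{1+\mu A(t)}\int_0^t\nabla f(x)\,dA .
\end{equation}
The first formula always gives $x(t)\in\X$. Substituting it in the second defines a map on continuous functions $\xi$ on $[0,t]$, $t<T$. The $n$-th iterate of this map has Lipschitz constant at most $(L_fL_\chi A(t))^n/n!$, which gives existence and uniqueness.

Let $e=\nabla f(x)+\mu\xi$ and $z=\chi(\zeta)$. By convexity, the factor multiplying $A$ in \eqref{eq:V} is at most $\inner{e,x-v}$. Therefore
\begin{align*}
\dot V&\le\dot A\inner{e,x-v}+A\inner{e,\dot x}+\mu A\inner{\dot\zeta,x-v}+\inner{\dot\zeta,z-v}\\
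&=(\dot A-\gamma-\mu\gamma A)\inner{e,x-v}=0,
\end{align*}
and $V\le0$ because $V$ vanishes at $t=0$.

From \eqref{eq:integral}, $\mu\norm{\xi(t)}_\star\le\sup_{s\le t}\norm{\nabla f(x(s))}_\star$. Hence, for some constant $C$ and $T/2\le t<T$,
\[
\norm{\dot x(t)}\le C(T-t)\Big(1+\sup_{s\le t}\norm{x(s)}\Big).
\]
By Gronwall's lemma $x$ is bounded. So $x(T)$ exists and $x(t)-x(T)=\mathcal O((T-t)^2)$, that is, $A(t)(x(t)-x(T))$ is bounded. Write $g=\nabla f(x(T))$. Since $A(t)\to\infty$, \eqref{eq:integral} shows that $\xi(t)\to-g/\mu$.

Now take $v=x(T)$. The first line of \eqref{eq:V} is at least $A\inner{g+\mu\xi,x-v}$, which tends to $0$ as $t\to T$. The second line tends to the left side of \eqref{eq:cert} with $x=x(T)$. Part 2 of Lemma~\ref{lem:mirror} concludes the proof.
\end{proof}

\subsection{A primal/dual discretization}

Given $h>0$ and $\mu\ge0$, let $\gamma_0=1$ and let $\gamma_k$ be the positive root of
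\begin{equation}\label{eq:gamma}
\gamma_k^2-\gamma_k=(1+\mu h\gamma_k)\,\gamma_{k-1}^2,\qquad k=1,2,\dots
\end{equation}
Then $\gamma_k>1$ and $(\gamma_k-\frac12)^2>\gamma_{k-1}^2$ for $k\ge1$, so $\gamma_k\ge1+k/2$. Set $a_k=\gamma_kh$, $A_0=0$ and $A_{k+1}=\gamma_k^2h$. These numbers satisfy
\begin{equation}\label{eq:A}
A_{k+1}=A_k+a_k(1+\mu A_k),\qquad \gamma_k=A_{k+1}/a_k,
\end{equation}
the discrete counterpart of $\dot A=\gamma(1+\mu A)$. We also need the affine maps
\[
P_k(z)=x_k+\frac{z-x_k}{1+\mu A_k}.
\]

\begin{algorithm}
\caption{Anchored Accelerated Mirror Descent}\label{alg}
\begin{algorithmic}
\Require $N\ge1$, $h>0$, $\mu>0$
\State 0. Choose $\zeta_0\in\bbE^\star$ and set $x_0=\chi(\zeta_0)$
\For{$k=0,\dots,N-2$}
\State 1. $y_k\gets x_k+\big(\chi(\zeta_k)-x_k\big)/\gamma_k$
\State 2. $\zeta_{k+1}\gets\zeta_0+\big(\zeta_k-\zeta_0-a_k\nabla f(y_k)\big)/(1+\mu a_k)$
\State 3. $x_{k+1}\gets y_k+\big(\chi(\zeta_{k+1})-\chi(\zeta_k)\big)/\gamma_k$
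\EndFor
\State 4. $y_{N-1}\gets P_{N-1}(\chi(\zeta_{N-1}))$, \quad $\zeta_N\gets\zeta_0-\nabla f(y_{N-1})/\mu$
\State 5. \Return $x_N=P_{N-1}(\chi(\zeta_N))$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} uses $N$ gradients and as many evaluations of $\chi$ as AMD. Step 3 may be written $x_{k+1}=x_k+(z_{k+1}-x_k)/\gamma_k$, so all the $x_k$ and $y_k$ are convex combinations of points of $\X$. Steps 4 and 5 are the limit of Steps 1--3 as $a_k\to\infty$ in \eqref{eq:A}, and correspond to reaching the time $T$.

We first show that Steps 1--3 inherit the Lyapunov function. They make sense also for $\mu=0$, when they reduce to \eqref{eq:amd} and the next theorem reduces to the bound of \cite{DSZ} quoted above.

\begin{theorem}\label{th:lyap}
Let $\mu\ge0$ and $h\le1/(L_fL_\chi)$. Along Steps 1--3, and for every $v\in\X$, the quantities $V_k(v)=V(A_k,x_k,\zeta_k;v)$ satisfy
\[
V_{k+1}(v)\le V_k(v)\le V_0(v)=0 .
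\]
Consequently, for $k\ge1$ and $u\in\X$,
\begin{equation}\label{eq:values}
f(x_k)-f(u)\le\Big(\frac1{\gamma_{k-1}^2h}+\mu\Big)\D(u,\zeta_0).
\end{equation}
\end{theorem}

\begin{proof}
With $\xi_k=\zeta_k-\zeta_0$ and $w_k=v-\mu A_k(x_k-v)$, we have $P_k(w_k)=v$ and
\begin{equation}\label{eq:Vk}
V_k(v)=A_k\big(f(x_k)-f(v)\big)+\psi^\star(\zeta_k)-\psi^\star(\zeta_0)-\inner{\xi_k,w_k}.
\end{equation}
The points $w_k$ need not lie in $\X$. By \eqref{eq:A}, Step 3 gives $A_{k+1}x_{k+1}=(1+\mu a_k)A_kx_k+a_kz_{k+1}$. This yields the first of the following identities, and the second follows from the first and the definition of $w_k$:
\begin{align}
A_{k+1}(x_{k+1}-v)-A_k(x_k-v)&=a_k(z_{k+1}-w_k),\label{eq:id1}\\
z_{k+1}-w_{k+1}&=(1+\mu a_k)(z_{k+1}-w_k).\label{eq:id2}
\end{align}

We begin with the terms containing $f$. If $\ell$ is the linearization of $f$ at $y_k$, then
\[
f(x_{k+1})\le\ell(x_{k+1})+\frac{L_f}{2\gamma_k^2}\norm{z_{k+1}-z_k}^2,\qquad -f(x_k)\le-\ell(x_k),\qquad -f(v)\le-\ell(v).
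\]
Add these with the weights $A_{k+1}$, $A_k$ and $A_{k+1}-A_k$, and use \eqref{eq:id1}:
\begin{equation}\label{eq:fpart}
\begin{split}
&A_{k+1}\big(f(x_{k+1})-f(v)\big)-A_k\big(f(x_k)-f(v)\big)\\
&\qquad\le a_k\inner{\nabla f(y_k),z_{k+1}-w_k}+\frac{L_fa_k^2}{2A_{k+1}}\norm{z_{k+1}-z_k}^2.
\end{split}
\end{equation}
For the remaining terms, apply \eqref{eq:three} with $\eta=\zeta_{k+1}$ and then \eqref{eq:id2}:
\begin{equation}\label{eq:psipart}
\begin{split}
&\psi^\star(\zeta_{k+1})-\psi^\star(\zeta_k)-\inner{\xi_{k+1},w_{k+1}}+\inner{\xi_k,w_k}\\
&\qquad\le\inner{\xi_{k+1},z_{k+1}-w_{k+1}}-\inner{\xi_k,z_{k+1}-w_k}-\frac1{2L_\chi}\norm{z_{k+1}-z_k}^2\\
&\qquad=\inner{(1+\mu a_k)\xi_{k+1}-\xi_k,z_{k+1}-w_k}-\frac1{2L_\chi}\norm{z_{k+1}-z_k}^2 .
\end{split}
\end{equation}
By Step 2, the pairings in \eqref{eq:fpart} and \eqref{eq:psipart} cancel. Since $a_k^2/A_{k+1}=h$, the sum of the quadratic terms is nonpositive. Thus $V_{k+1}(v)\le V_k(v)$.

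To obtain \eqref{eq:values}, choose $v=P_k(u)$, so that $w_k=u$. Convexity gives $f(x_k)-f(v)\ge(f(x_k)-f(u))/(1+\mu A_k)$. Then $V_k(v)\le0$ implies
\[
\frac{A_k}{1+\mu A_k}\big(f(x_k)-f(u)\big)\le\psi^\star(\zeta_0)-\psi^\star(\zeta_k)+\inner{\zeta_k-\zeta_0,u}\le\D(u,\zeta_0).\qedhere
\]
\end{proof}

The final step requires $A_{N-1}$ to be large. The next lemma, proved in the appendix, shows that it suffices to place the blow-up time of the ODE at $T=(N+1)\sqrt h$.

\begin{lemma}\label{lem:growth}
If $N\ge1$ and $\mu h=\pi^2/(N+1)^2$, then $\mu h\,(1+\mu A_{N-1})\ge1$.
\end{lemma}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:chi} and \ref{as:f} hold, and let $N\ge1$,
\[
0<h\le\frac1{L_fL_\chi},\qquad \mu=\frac{\pi^2}{(N+1)^2h}.
\]
Then the output of Algorithm~\ref{alg} satisfies \eqref{eq:cert} with $x=x_N$ and $g=\nabla f(x_N)$. Therefore, for all $u\in\X$,
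\[
f(x_N)-f(u)\le\inner{\nabla f(x_N),x_N-u}\le\frac{\pi^2}{(N+1)^2h}\,\D(u,\zeta_0).
\]
\end{theorem}

\begin{proof}
Write $n=N-1$ and $\hat\zeta=\zeta_0-g/\mu$, and use Theorem~\ref{th:lyap} with $v=x_N$. Since $x_N=P_n(z_N)$, we have $w_n=z_N$ and $\mu A_n(x_n-x_N)=x_N-z_N$. By convexity,
\begin{equation}\label{eq:last1}
A_n\big(f(x_n)-f(x_N)\big)\ge A_n\inner{g,x_n-x_N}=\inner{g,x_N-z_N}/\mu .
\end{equation}
Substituting this in \eqref{eq:Vk} gives
\begin{equation}\label{eq:last2}
\inner{g,x_N}/\mu+\psi^\star(\zeta_n)-\psi^\star(\zeta_0)+\inner{\hat\zeta-\zeta_n,z_N}\le V_n(x_N)\le0 .
\end{equation}
Next, $x_N-y_n=(z_N-z_n)/(1+\mu A_n)$, and Lemma~\ref{lem:growth} gives $\mu(1+\mu A_n)\ge L_fL_\chi$. Hence
\begin{equation}\label{eq:last3}
\norm{\hat\zeta-\zeta_N}_\star=\frac1\mu\norm{\nabla f(x_N)-\nabla f(y_n)}_\star\le\frac{L_f\norm{z_N-z_n}}{\mu(1+\mu A_n)}\le\frac{\norm{z_N-z_n}}{L_\chi}.
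\end{equation}
Therefore \eqref{eq:three} with $\eta=\zeta_N$ yields $\psi^\star(\hat\zeta)\le\psi^\star(\zeta_n)+\inner{\hat\zeta-\zeta_n,z_N}$. Together with \eqref{eq:last2}, this is \eqref{eq:cert}. Part 2 of Lemma~\ref{lem:mirror} gives the rest.
\end{proof}

\begin{remark}
The parameter $\mu$ depends on $N$. If $N$ is not known, one may run the algorithm from $\zeta_0$ with $N=1,2,4,\dots$ in turn. After $k$ gradient evaluations the last completed run has $N>k/4$, so its output satisfies the bound with the factor $16\pi^2/(k^2h)$.
\end{remark}

\begin{remark}
Step 2 is a composite mirror step for $f+\mu\D(\cdot,\zeta_0)$, of the kind used in \cite{T08,DG21}. The difference lies in the coefficients. In the linearly convergent scheme of \cite{DG21} the $\gamma_k$ level off at order $(\mu h)^{-1/2}$, whereas here they grow to order $(\mu h)^{-1}$. The moving points $w_k$ resemble those used by Zamani and Glineur \cite{ZG23} for the last iterate of the subgradient method. A horizon-dependent recurrence similar in spirit to \eqref{eq:gamma} underlies the Euclidean method of \cite{KRD26}.
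\end{remark}

\subsection{Optimality of the rate and size of the constant}

Consider again the unconstrained Euclidean case. In large dimension, every deterministic method with $N$ oracle calls has worst-case error $f(x_N)-f(x^\star)\ge(1-o(1))L_f\norm{x_0-x^\star}^2/N^2$, and this bound is attained \cite{D17}. The order in Theorem~\ref{th:main} is therefore optimal, and the constant $4$ in \eqref{eq:old} is within a factor two of the best possible.

We now show that $\pi^2$ is also within a factor two, among methods of the form
\begin{equation}\label{eq:fixed}
y_k=x_0-\sum_{i<k}W_{ki}\nabla f(y_i),\quad k=0,\dots,N,\qquad x_N=y_N .
\end{equation}
The real numbers $W_{ki}$ may depend on $N$ but not on $f$. This class contains AMD and Algorithm~\ref{alg}. The proof uses the duality of performance estimation \cite{DT14,THG17}; lower bounds in this class for other criteria are given in \cite{GJP26}.

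\begin{theorem}\label{th:lower}
Suppose that, for each $N$, the output of some method \eqref{eq:fixed} satisfies \eqref{eq:euclid} with $\mu=\mu_N>0$ for every convex $f:\R^{N+1}\to\R$ with $1$-Lipschitz gradient. Then
\[
\liminf_{N\to\infty}N^2\mu_N\ge\pi^2/2 .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: multipliers.} Fix $N$ and take $x_0=0$. For arbitrary $g_0,\dots,g_N\in\R^{N+1}$, put $y_k=-\sum_{i<k}W_{ki}g_i$ and
\[
Q_{ij}=\inner{g_j,y_j-y_i}-\tfrac12\norm{g_i-g_j}^2,\qquad J=\inner{g_N,y_N}+\frac{\norm{g_N}^2}{2\mu_N}.
\]
These are linear functions of the Gram matrix $\Gamma$ of the $g_i$. Let $\Lambda$ be the cone of arrays $\lambda_{ij}\ge0$, $i\ne j$, with $\sum_j\lambda_{ij}=\sum_j\lambda_{ji}$ for every $i$.

If $\sum\lambda_{ij}Q_{ij}\ge0$ for all $\lambda\in\Lambda$, Farkas' lemma provides numbers $f_i$ with $f_i-f_j+Q_{ij}\ge0$. By the interpolation theorem of \cite{THG17}, these inequalities imply that some convex $f$ with $1$-Lipschitz gradient has $\nabla f(y_i)=g_i$ for all $i$. Then $J\le0$ by \eqref{eq:euclid2}. So, for every $\Gamma\succeq0$,
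\[
\inf_{\lambda\in\Lambda}\Big(J+\sum\lambda_{ij}Q_{ij}\Big)\le0 .
\]
Apply the minimax theorem on the compact convex set $\{\Gamma\succeq0:\operatorname{tr}\Gamma=1\}$. For each $\delta>0$ we get a $\lambda\in\Lambda$ with $J+\sum\lambda_{ij}Q_{ij}<\delta$ on that set. After a small perturbation, all $\lambda_{ij}$ are positive.

We use this inequality only for scalar $g_i$. Put $b_i=g_i-y_i$. Then $Q_{ij}$ equals $b_i(g_j-g_i)$ plus $(b_ig_i-\frac12g_i^2)-(b_jg_j-\frac12g_j^2)$, and the latter terms cancel in the sum. With
\[
\rho=\Big(1+\frac1{2\mu_N}\Big)^{-1/2},\qquad (\K g)_i=\sum_j\lambda_{ij}(g_i-g_j)+\mathbf 1_{\{i=N\}}\,g_N,
\]
we obtain
\begin{equation}\label{eq:dual}
\rho^{-2}g_N^2\le\sum_ib_i(\K g)_i+\delta\sum_ig_i^2\qquad\text{for all }g_0,\dots,g_N\in\R .
\end{equation}
Note also that $\sum_i(\K g)_i=g_N$.

\emph{Step 2: test vectors.} Consider the Markov chain on $\{0,\dots,N\}$ with jump rates $\lambda_{ij}$, killed at rate $1$ in the state $N$. For $-1\le k\le N$, let $\omega^k_i$ be the probability that the chain started at $i$ visits $\{0,\dots,k\}$ before being killed. Put $S_k=\omega_N^k$, so that $0=S_{-1}\le S_0\le\dots\le S_N=1$.

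For $i>k$ we have $(\K\omega^k)_i=0$. For $i\le k$ we have $\omega_i^k=1$ and hence $(\K\omega^k)_i\ge0$. These entries add up to $S_k$, so $0\le(\K\omega^k)_k\le S_k$. Furthermore $\omega_i^k\ge S_k$ for every $i$, because the chain has to reach $N$ in order to be killed.

For $0\le k\le N$, take $g=\omega^k-\omega^{k-1}$ in \eqref{eq:dual}. If $i<k$, then $g_i=0$ and so $b_i=0$. If $i>k$, then $(\K g)_i=0$. In the remaining term, $0\le b_k=g_k\le1-S_{k-1}$ and $(\K g)_k=(\K\omega^k)_k$. Thus
\[
\rho^{-2}(S_k-S_{k-1})^2\le S_k(1-S_{k-1})+\delta(N+1).
\]
Letting $\delta\to0$ along a sequence for which all the $S_k$ converge, we may drop the last term.

\emph{Step 3: summation.} We now have $S_k-S_{k-1}\le\rho\sqrt{S_k(1-S_{k-1})}\le\rho$. For $s\in[S_{k-1},S_k]$ it follows that $S_k(1-S_{k-1})\le(s+\rho)(1+\rho-s)$. Each of the $N+1$ intervals therefore contributes at most $\rho$ to the integral below, and
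\[
(N+1)\rho\ge\int_0^1\frac{ds}{\sqrt{(s+\rho)(1+\rho-s)}}=2\arcsin\frac1{1+2\rho}.
\]
Along any subsequence on which $N\rho$ is bounded, the right side tends to $\pi$. Hence $\liminf N\rho\ge\pi$, and the result follows from $\mu_N\ge\rho^2/2$.
\end{proof}

We do not determine where in $[\pi^2/2,\pi^2]$ the best constant for general mirror maps lies.

\subsection{Convergence when the vector field is not a gradient}

The left side of \eqref{eq:new} involves no function values, so it makes sense for
\[
F=\nabla f+G,
\]
where $G:\X\to\bbE^\star$ is $L_G$-Lipschitz, $L_G>0$, and monotone: $\inner{G(x)-G(y),x-y}\ge0$. For general mirror maps, the bounds of \cite{Nem04,CLO17} control the \emph{weak} gap, in which $G$ is evaluated at $u$. Optimal bounds with the operator evaluated at the output are known in Euclidean spaces \cite{YR21,LK21,COZ24,YKSR24}. Among them, the dual-anchor method of \cite{YKSR24} is the closest to the scheme below.

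Fix $\mu>0$ and any $0=A_0<A_1<\dots<A_{N-1}$, and define $a_k$ and $\gamma_k\ge1$ by \eqref{eq:A}. Following the extragradient pattern of \cite{Nem04,CLO17}, replace Steps 2 and 3 by
\begin{equation}\label{eq:extra}
\begin{split}
\tilde\zeta_k&=\zeta_0+\frac{\zeta_k-\zeta_0-a_k\big(\nabla f(y_k)+G(P_k(z_k))\big)}{1+\mu a_k},\qquad \tilde z_k=\chi(\tilde\zeta_k),\\
\zeta_{k+1}&=\zeta_0+\frac{\zeta_k-\zeta_0-a_k\big(\nabla f(y_k)+G(P_k(\tilde z_k))\big)}{1+\mu a_k},\\
x_{k+1}&=y_k+(\tilde z_k-z_k)/\gamma_k,
\end{split}
\end{equation}
and replace $\nabla f$ by $F$ in Step 4. This takes $N$ evaluations of $\nabla f$ and $2N-1$ of $G$, all at points of $\X$.

\begin{theorem}\label{th:vi}
Suppose that $(L_f+L_G)L_\chi\le\mu(1+\mu A_{N-1})$ and
\begin{equation}\label{eq:vicond}
\frac{L_fL_\chi a_k^2}{A_{k+1}}+\Big(\frac{L_GL_\chi a_k}{1+\mu A_{k+1}}\Big)^2\le1,\qquad k=0,\dots,N-2 .
\end{equation}
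Then the output satisfies \eqref{eq:cert} with $x=x_N$ and $g=F(x_N)$, and so
\[
\inner{F(x_N),x_N-u}\le\mu\,\D(u,\zeta_0)\qquad\text{for all }u\in\X .
\]
For $N\ge6$ the hypotheses can be met with
\[
\mu=L_\chi\Big(\frac{\pi^2L_f}{(N+1)^2}+\frac{\pi L_G}{2(N+1)}\Big).
\]
If $f=0$, they can be met with $\mu=L_\chi L_G/N$ for every $N\ge1$.
\end{theorem}

\begin{proof}
Add $A_k\inner{G(v),x_k-v}$ to $V_k(v)$. The relations \eqref{eq:id1}--\eqref{eq:fpart} hold with $\tilde z_k$ in place of $z_{k+1}$. By \eqref{eq:id1}, the increment of the new term is
\[
a_k\inner{G(v),\tilde z_k-w_k}\le a_k\inner{G(P_k(\tilde z_k)),\tilde z_k-w_k},
\]
where we used monotonicity and $\tilde z_k-w_k=(1+\mu A_k)(P_k(\tilde z_k)-v)$. Taking $\eta=\tilde\zeta_k$ in \eqref{eq:three} gives \eqref{eq:psipart} with $\tilde z_k$ in place of $z_{k+1}$ and with the extra term $\frac12L_\chi\norm{\zeta_{k+1}-\tilde\zeta_k}_\star^2$. Since $(1+\mu a_k)(1+\mu A_k)=1+\mu A_{k+1}$,
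\[
\norm{\zeta_{k+1}-\tilde\zeta_k}_\star\le\frac{L_Ga_k}{1+\mu A_{k+1}}\norm{\tilde z_k-z_k}.
\]
When the three increments are added, the pairings cancel by \eqref{eq:extra} and the quadratic terms have nonpositive sum by \eqref{eq:vicond}. Hence $V_{N-1}(v)\le0$ for all $v\in\X$.

The proof of Theorem~\ref{th:main} now applies. With the new term added to its left side, \eqref{eq:last1} holds for $g=F(x_N)$. The estimate \eqref{eq:last3} holds with $F$ and $L_f+L_G$ in place of $\nabla f$ and $L_f$.

For the first value of $\mu$, use the coefficients \eqref{eq:gamma} with
\[
\frac1h=L_\chi\Big(L_f+\frac{N+1}{2\pi}L_G\Big),\qquad \mu h=\frac{\pi^2}{(N+1)^2}.
\]
Then
\[
\frac{a_k}{1+\mu A_{k+1}}=\frac{h\gamma_k}{1+\mu h\gamma_k^2}\le\frac{h(N+1)}{2\pi}.
\]
So the left side of \eqref{eq:vicond} is at most $\theta+(1-\theta)^2\le1$, where $\theta=hL_fL_\chi\in[0,1]$. By Lemma~\ref{lem:growth} and $N+1\ge2\pi$, we also have $\mu(1+\mu A_{N-1})\ge1/h\ge(L_f+L_G)L_\chi$.

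If $f=0$, take $L_f=0$ and $\mu A_k=k/(N-k)$. Then $\mu a_k/(1+\mu A_{k+1})=1/N$ and $1+\mu A_{N-1}=N$, so both hypotheses hold with equality.
\end{proof}

\section{Examples}\label{sec:examples}

We spell out Theorem~\ref{th:main} in two geometries, with $h=1/(L_fL_\chi)$, $\zeta_0=0$ and $g=\nabla f(x_N)$.

\subsection{The simplex}

Let $\X$ be the probability simplex with the $\ell^1$ norm, and let $\psi^\star(\zeta)=\log\sum_ie^{\zeta_i}$. Then $L_\chi=1$ \cite[Example 5.15]{B17} and $\mu=\pi^2L_f/(N+1)^2$. Condition \eqref{eq:cert} becomes
\[
\frac1d\sum_{i=1}^d\exp\Big(\frac{\inner{g,x_N}-g_i}{\mu}\Big)\le1 .
\]
Keeping only the largest term bounds the Frank--Wolfe gap:
\[
\inner{g,x_N}-\min_ig_i\le\frac{\pi^2L_f\log d}{(N+1)^2}.
\]
The full sum gives a statement that does not depend on the dimension. For every $s>0$, the optimality condition $g_i\ge\inner{g,x_N}$ is violated by more than $s\mu$ for at most a fraction $e^{-s}$ of the indices. Minimizers on the boundary need no special treatment.

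\subsection{Unconstrained problems in $\ell^p$}

Let $\X=\R^d$ with the $\ell^p$ norm, $1<p\le2$, and let $\psi^\star(\zeta)=\frac12\norm\zeta_\star^2+\inner{\zeta,x_0}$. Then $L_\chi=1/(p-1)$ \cite[Example 5.11]{B17}, and \eqref{eq:cert} reads $\norm g_\star^2\le2\mu\inner{g,x_0-x_N}$. By convexity, $\inner{g,x_0-x_N}$ is at most $f(x_0)-f(x_N)$. It is also at most $\inner{g,x_0-x^\star}$ if a minimizer exists. Hence
\[
\norm g_\star^2\le\frac{2\pi^2L_f\,\big(f(x_0)-f(x_N)\big)}{(p-1)(N+1)^2},\qquad
\norm g_\star\le\frac{2\pi^2L_f\norm{x_0-x^\star}}{(p-1)(N+1)^2}.
\]
These two rates are not new. In \cite{KPODR} they come from a dual algorithm and from its concatenation with a primal one. Here both hold for the same output.

\section*{Appendix: Growth of the coefficients}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
Let $\eta=\sqrt{\mu h}=\pi/(N+1)$. If $N\le2$, then $\eta>1$ and the claim is clear. Let $N\ge3$ and $n=N-2$. Since $\mu A_{N-1}=\eta^2\gamma_n^2$, it suffices to show that $\eta^2\gamma_n\ge1$.

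Define the increasing angles $\vartheta_k=\arctan(\eta\gamma_k)$, and put $\alpha=\vartheta_0=\arctan\eta$ and $r_k=\sin\vartheta_k\cos\vartheta_k$. Solving \eqref{eq:gamma} for $\gamma_{k-1}^2$ gives
\begin{equation}\label{eq:sin}
\sin^2\vartheta_{k-1}=\frac{\eta^2(\gamma_k^2-\gamma_k)}{1+\eta^2\gamma_k^2}=\Big(1-\frac1{\gamma_k}\Big)\sin^2\vartheta_k=\sin^2\vartheta_k-\eta r_k .
\end{equation}
With $s_k=\frac12\log(r_k/r_{k-1})$, the addition formulas yield
\[
\tan(\vartheta_k-\vartheta_{k-1})=\frac{\sin^2\vartheta_k-\sin^2\vartheta_{k-1}}{r_k+r_{k-1}}=\frac{\eta r_k}{r_k+r_{k-1}}=\eta\,\frac{1+\tanh s_k}2 .
\]
By concavity of the arctangent on $[0,\infty)$,
\begin{equation}\label{eq:angle}
\vartheta_k-\vartheta_{k-1}\ge\frac\alpha2(1+\tanh s_k).
\end{equation}
Since $\cos\vartheta_k$ decreases, \eqref{eq:sin} and $\gamma_k\ge1+k/2$ give
\[
s_k\le\frac14\log\frac{\gamma_k}{\gamma_k-1}\le\frac1{2k}.
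\]
We have $\tanh s\ge s$ for $s\le0$ and $\tanh s\ge s-s^3/3$ for $s\ge0$. Therefore $\tanh s_k\ge s_k-1/(24k^3)$, and
\[
\sum_{k=1}^n\tanh s_k\ge\frac12\log\frac{r_n}{r_0}-\frac1{10}.
\]

Suppose that $\eta^2\gamma_n<1$. Then $\alpha\le\vartheta_n<\pi/2-\alpha$, and so $r_n\ge r_0$. Summing \eqref{eq:angle} gives
\[
\frac\pi2-2\alpha>\frac\alpha2\Big(n-\frac1{10}\Big),\qquad\text{that is,}\qquad\frac\pi\alpha>N+1.9 .
\]
On the other hand, $\arctan\eta\ge\eta/(1+\eta^2/3)$, as one sees by comparing derivatives. Hence
\[
\frac\pi\alpha\le N+1+\frac{\pi^2}{3(N+1)}\le N+1+\frac{\pi^2}{12}<N+1.9,
\]
a contradiction.
\end{proof}

\end{document}
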